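\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ki}{K_i}
\newcommand{\kp}{K_p}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\diag}{\operatorname{diag}}

\title{\LARGE\bf Contraction or chaos: the exact range of proportional gains in PI-controlled optimization with inequality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cerone, Fosson, Pirrera and Regruto added a proportional term to the primal-dual gradient dynamics for strongly convex problems with affine inequality constraints. We ask for which gains the resulting proportional-integral algorithm forgets its initial condition when the problem data vary in time. The answer is a closed interval, which we compute in closed form from the curvature bounds of the cost. For gains in the interval, the algorithm is contracting for every cost in the class and every constraint matrix of full row rank. For any other gain, there is a problem in the class on which periodic data make it chaotic. We also find the exact threshold for quadratic costs, and we show that a variant set aside by those authors does not suffer from this phenomenon.
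\end{abstract}

\section{Introduction}\label{sec:IN}
Primal-dual gradient dynamics (PDGD) seeks a saddle point of the Lagrangian by moving the decision variable downhill and the multipliers uphill. When it runs inside a control system, its prices and constraint bounds keep changing. One then wants its long-run output to be determined by the data, whatever the initialization. Contraction \cite{loh98} is the standard property that guarantees this.

For smooth, strongly convex costs and full-rank affine inequalities, the augmented PDGD converges exponentially \cite{qu19} and is contracting \cite{dav23,sppid}; see also \cite{li26}. A recent line of work regards the multipliers as control inputs and replaces the integral action of PDGD with a proportional-integral (PI) law \cite{cmo24}. With affine equalities, the closed loop is contracting for every nonnegative proportional gain $\kp$ \cite[Theorem 4.2]{cen26}. For inequalities, Cerone, Fosson, Pirrera and Regruto \cite{cer24} introduce a PI law in which the proportional term keeps acting on the multipliers of inactive constraints. They prove exponential convergence for constant data and small $\kp>0$, and they report simulations with $\kp<0$.

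This paper determines the gains for which the algorithm of \cite{cer24} is contracting. We make two contributions. First, we prove contraction on an explicit interval $[K_-,K_+]$ around zero, whose upper end is
\[
K_+=\frac{4\,(\ki+\rho\sqrt{\beta L})}{(\sqrt L-\sqrt\beta)^2}.
\]
Here $\beta$ and $L$ bound the curvature of the cost, $\ki$ is the integral gain, and $\rho$ is the penalty parameter. The interval contains the gains covered by \cite{cer24}, and no restriction on $\rho$ is needed. Second, we prove that the interval is exact. For each gain outside it, we construct a strongly convex problem with periodic data on which the algorithm is chaotic. Thus, in contrast with the equality case, proportional action has a sharp limit. To our knowledge, neither the contraction of this algorithm nor its failure has been studied before.

Section \ref{sec:PS} formulates the question and discusses earlier work. Section \ref{sec:PA} introduces the critical gains and a Lyapunov function for pairs of solutions. Section \ref{sec:CA} proves the main results, Section \ref{sec:NR} gives examples, and Section \ref{sec:CON} concludes.

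\section{Problem statement and related work}\label{sec:PS}
Fix $0<\beta<L$. Let $\F$ be the class of twice continuously differentiable functions $f:\R^n\to\R$, for any $n$, with $\beta I\preceq\nabla^2f\preceq LI$. We study
\begin{equation}\label{opt}
\min_{x\in\R^n}\ f(x)+w(t)^\top x\qquad\text{s.t.}\qquad h:=Cx-d(t)\le0,
\end{equation}
where $f\in\F$, the matrix $C\in\R^{m,n}$ satisfies $CC^\top\succeq\underline cI$ for some $\underline c>0$, and the data $w,d$ are continuous. We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $[\cdot]_+$ for the componentwise positive part.

Given $\rho,\ki>0$ and $\kp\in\R$, we set
\[
a:=\ki/\rho,\qquad r:=\rho+\kp,\qquad b_0:=(\beta+L)/2.
\]
The algorithm of \cite{cer24}, which we call PI, has state $z=(x,\lambda)$ and reads
\begin{equation}\label{PI}
\begin{split}
\dot x&=-\nabla f(x)-w-C^\top[\lambda+\rho h]_+,\\
\dot\lambda&=a\big([\lambda+\rho h]_+-\lambda\big)+\kp C\dot x.
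\end{split}
\end{equation}
Its vector field is globally Lipschitz in $z$. For $\kp=0$, it is the PDGD of \cite{qu19}.

\begin{definition}
PI is \emph{contracting} for $(f,C)$ if there are a norm $\|\cdot\|$ and a rate $\mu>0$ such that any two solutions driven by the same arbitrary data satisfy
\[
\|z(t)-z'(t)\|\le e^{-\mu(t-t_0)}\|z(t_0)-z'(t_0)\|,\qquad t\ge t_0.
\]
\end{definition}

\begin{definition}\label{def:chaos}
PI with $T$-periodic data is \emph{chaotic} if there are disjoint compact sets $\mathcal X_1,\mathcal X_2\subset\R^n$ with the following property. For every sequence $(j_k)\in\{1,2\}^{\mathbb Z}$, some solution is bounded on $\R$ and satisfies $x(kT)\in\mathcal X_{j_k}$ for all $k$. If the sequence has period $N$, the solution can be taken $NT$-periodic.
\end{definition}

This is chaos in the coin-tossing sense \cite{kir89}. It excludes contraction, because a contracting system has at most one solution that is bounded on $\R$.

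The closest result is \cite[Theorem 2]{cer24}. It assumes constant data and $\rho|C|^2<1$, and it compares a solution with the equilibrium. Over the class $\F$, its rate is positive only if $0<\kp<2\ki\beta/L^2$. The anti-windup PI law of \cite{sppid} is contracting, but on problem \eqref{opt} it coincides with PDGD, i.e., with the case $\kp=0$ of \eqref{PI}.

Related questions have been studied outside optimization. Conditions for a unique steady-state response of anti-windup loops around linear plants appear in \cite{ber06,pog13}. Sontag \cite{son09} constructs systems that converge under constant inputs and are chaotic under periodic ones.

\section{Proposed approach}\label{sec:PA}
We define the critical gains
\begin{equation}\label{gains}
K_0:=-\frac{\rho^2\beta}{\ki+\rho\beta},\qquad
K_1:=\frac{4(\ki-\rho\sqrt{\beta L})}{(\sqrt L+\sqrt\beta)^2},\qquad
K_+:=\frac{4(\ki+\rho\sqrt{\beta L})}{(\sqrt L-\sqrt\beta)^2},
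\end{equation}
and
\begin{equation}\label{Kminus}
K_-:=\begin{cases}K_0&\text{if }2\ki\ge\rho(\sqrt{\beta L}-\beta),\\ K_1&\text{otherwise.}\end{cases}
\end{equation}
In both cases, $K_-<0<K_+$.

Consider two solutions of \eqref{PI} with the same data. We describe their difference by $\delta=(\xi,\nu)$, where $\xi=x-x'$ and $\nu=\lambda-\lambda'-\kp C\xi$. As in \cite{qu19,cer24}, let $B$ be the mean of $\nabla^2f$ on the segment from $x'$ to $x$, and let the diagonal matrix $\Gamma$ collect the difference quotients of $[\cdot]_+$. Then
\begin{equation}\label{lin}
\begin{split}
\dot\xi&=-B\xi-C^\top\Gamma v,\qquad\qquad v:=\nu+rC\xi,\\
\dot\nu&=\ki C\xi-a(I-\Gamma)v.
\end{split}
\end{equation}
The coefficients are measurable in time, with $\beta I\preceq B\preceq LI$ and $0\preceq\Gamma\preceq I$. We write \eqref{lin} as $\dot\delta=G(B,\Gamma)\delta$; the matrix $G$ is affine in $(B,\Gamma)$. We call $G(B,\Gamma)$ a \emph{mode} if $\beta I\prec B\prec LI$ and the entries of $\Gamma$ are $0$ or $1$.

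The following identity holds for every $C$ and either sign of $\kp$.

\begin{proposition}\label{prop:V}
Let $X,Y\in\R^{n,n}$ be commuting, symmetric, positive definite matrices such that
\begin{equation}\label{XY}
\kp Y^2=\ki I+\rho(X^2-Y^2).
\end{equation}
Set $\Omega:=\rho Y^{-2}$, $q:=(I+C\Omega C^\top)^{-1}(\nu+aC\Omega\xi)$, $u:=C^\top q$, and
\begin{equation}\label{V}
V(\delta):=\frac12\,\xi^\top X^2\Omega\,\xi+\frac1{2a}\,q^\top(I+C\Omega C^\top)q.
\end{equation}
Then $V$ is a positive definite quadratic form and, along \eqref{lin},
\begin{equation}\label{Vdot}
\dot V=-v^\top\Gamma(I-\Gamma)v-|\Gamma v-q|^2-D,
\end{equation}
where
\begin{equation}\label{D}
D:=(u+X^2\xi)^\top\Omega B\xi+u^\top\Omega\big(u+(X^2-Y^2)\xi\big).
\end{equation}
\end{proposition}
\begin{proof}
The map $\delta\mapsto(\xi,q)$ is invertible, so $V$ is positive definite. Equation \eqref{XY} is equivalent to $rI=\Omega(aI+X^2)$. Hence
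\begin{equation}\label{vq}
v=q+C\Omega(u+X^2\xi).
\end{equation}
Since $\dot\nu/a=\Gamma v-v+\rho C\xi$ and $\Omega Y^2=\rho I$, differentiating the definition of $q$ gives
\begin{equation}\label{qdot}
\tfrac1a(I+C\Omega C^\top)\dot q=\Gamma v-q-C\Omega\big(u+(X^2-Y^2)\xi-\dot\xi\big).
\end{equation}
Therefore,
\[
\dot V=(u+X^2\xi)^\top\Omega\dot\xi+q^\top(\Gamma v-q)-u^\top\Omega\big(u+(X^2-Y^2)\xi\big).
\]
Substituting $\dot\xi$ from \eqref{lin} and using \eqref{vq}, we obtain
\[
\dot V=-D-(v-q)^\top\Gamma v+q^\top(\Gamma v-q),
\]
which is \eqref{Vdot}.
\end{proof}

We will choose $X,Y$ so that $D\ge0$ whenever $\kp\in[K_-,K_+]$. For the other gains, we will find rotating coefficients that destabilize \eqref{lin}, and then reproduce them by varying only $w$ and $d$.

\section{Contraction analysis}\label{sec:CA}
\subsection{Gains in the interval}

\begin{theorem}[Contraction]\label{theo:contr}
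Let $f\in\F$ and let $C$ have full row rank. PI is contracting if
\begin{itemize}
\item[(a)] $K_-\le\kp\le K_+$, or
\item[(b)] $f$ is quadratic and $\kp\ge K_0$.
\end{itemize}
If $K_-<\kp<K_+$, there are scalars $X,Y$ satisfying \eqref{XY}, $|X-Y|<\sqrt\beta$ and $X+Y>\sqrt L$. For any such pair, PI is contracting in the norm $\sqrt V$ with rate
\begin{equation}\label{mu}
\mu=\min_{b\in\{\beta,L\}}\left(1-\frac{(b+X^2-Y^2)^2}{4bX^2}\right)\left(\frac1b+\frac{\rho}{\ki}+\frac{Y^2}{\ki\underline c}\right)^{-1}>0.
\end{equation}
\end{theorem}
\begin{proof}
\emph{Step 1: choice of $X$ and $Y$.} For positive scalars, \eqref{XY} reads $\kp=\kappa(X,Y)$, where
\[
\kappa(X,Y):=\frac{\ki+\rho(X^2-Y^2)}{Y^2}.
\]
The convex set $\mathcal D:=\{|X-Y|\le\sqrt\beta,\ X+Y\ge\sqrt L\}$ lies in the open positive quadrant. At its two corners,
\[
\kappa\Big(\tfrac{\sqrt L+\sqrt\beta}2,\tfrac{\sqrt L-\sqrt\beta}2\Big)=K_+,\qquad
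\kappa\Big(\tfrac{\sqrt L-\sqrt\beta}2,\tfrac{\sqrt L+\sqrt\beta}2\Big)=K_1.
\]
Moreover, for $b>0$,
\begin{equation}\label{kappab}
\kappa\Big(\tfrac a{\sqrt b},\tfrac a{\sqrt b}+\sqrt b\Big)=-\frac{\rho b}{a+b}.
\end{equation}
For $b=\beta$, this value is $K_0$, and the point lies in $\mathcal D$ exactly in the first case of \eqref{Kminus}. By continuity, $\kappa$ takes every value of $[K_-,K_+]$ on $\mathcal D$, and every value of $(K_-,K_+)$ on its interior. In case (a), we take such a pair of scalars, identified with multiples of $I$.

In case (b), $B$ is the constant Hessian of $f$. For each eigenvalue $b$ of $B$, consider the convex set of positive pairs with $|X-Y|\le\sqrt b\le X+Y$. On this set, $\kappa$ takes the value \eqref{kappab}, which is at most $K_0$, and $\kappa(\sqrt b,Y)\to\infty$ as $Y\to0$. Hence $\kappa$ takes the value $\kp$. We let $X,Y$ act on each eigenspace of $B$ as the corresponding pair.

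\emph{Step 2: sign of $D$.} In both cases, $B$, $X$ and $Y$ commute at each time. In a common orthonormal eigenbasis, $D$ is a sum of forms in the pairs $(\xi_k,u_k)$. Their weights are the eigenvalues of $\Omega$, and their matrices are
\[
D_b=\begin{pmatrix}bX^2&\frac12(b+X^2-Y^2)\\ \frac12(b+X^2-Y^2)&1\end{pmatrix},
\]
where $b,X,Y$ stand for the corresponding eigenvalues. We have
\[
4\det D_b=\big((X+Y)^2-b\big)\big(b-(X-Y)^2\big)\ge0.
\]
Thus $D$ is positive semidefinite in $(\xi,u)$, and $\dot V\le0$.

\emph{Step 3: the explicit rate.} Let $(X,Y)$ be interior to $\mathcal D$, so that $D_b\succ0$ for $b\in[\beta,L]$. Since $|u|^2\ge\underline c|q|^2$,
\[
2V\le\Omega\big(X^2|\xi|^2+c_1|u|^2\big),\qquad c_1:=\frac\rho\ki+\frac{Y^2}{\ki\underline c}.
\]
With $M:=\diag(X^2,c_1)$, we have $D_b\succeq M/\operatorname{tr}(D_b^{-1}M)$. The number $1/\operatorname{tr}(D_b^{-1}M)$ is the expression minimized in \eqref{mu}. As $D_b$ is affine in $b$, it follows that $D_b\succeq\mu M$ on $[\beta,L]$. Hence $\dot V\le-2\mu V$.

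\emph{Step 4: the endpoints and case (b).} Consider any solution of \eqref{lin} with measurable coefficients in the stated bounds, keeping $B$ fixed in case (b). Suppose that $V$ is constant on $[0,1]$. By \eqref{Vdot}, $\Gamma v=q$ and $D=0$ almost everywhere. A semidefinite form has zero gradient wherever it vanishes, so
\begin{equation}\label{ker}
2u+(B+X^2-Y^2)\xi=0,\qquad 2X^2B\xi+(B+X^2-Y^2)u=0.
\end{equation}
The first equation gives
\begin{equation}\label{line}
\dot\xi=-B\xi-u=u+(X^2-Y^2)\xi.
\end{equation}
By \eqref{qdot}, $q$ and $u$ are constant.

The vector $\xi$ is constant too. In case (a), it moves on a line by \eqref{line} and on a sphere by \eqref{V}. In case (b), the second equation in \eqref{ker} determines it from $u$. Now \eqref{line} gives $u=(Y^2-X^2)\xi$, and \eqref{D} becomes $0=\rho\,\xi^\top B\xi$. Therefore $\xi=0$ and $C^\top q=0$, so $\delta=0$.

The solutions on $[0,1]$ with $V(\delta(0))=1$ form a compact set in the uniform topology. Indeed, they are bounded and equi-Lipschitz, and their coefficients range in a compact convex set, which is preserved by weak-$*$ limits. Hence $\max V(\delta(1))<1$. Iterating, we find $c,\mu>0$ such that $|\delta(t)|\le ce^{-\mu t}|\delta(0)|$ for all coefficients. The usual extremal norm
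\[
\|\delta(0)\|:=\sup e^{\mu t}|\delta(t)|,
\]
with the supremum over $t\ge0$ and all coefficients, decays at rate $\mu$ along \eqref{lin}.
\end{proof}

\begin{remark}
For constant data, Theorem \ref{theo:contr} gives global exponential convergence to a unique equilibrium, which is the KKT point by \cite[Proposition 1]{cer24}. Since $2\ki\beta/L^2<K_+$, this extends \cite[Theorem 2]{cer24} to larger gains, to negative gains, and to every $\rho$. The rate \eqref{mu} does not involve $|C|$. For periodic data, all solutions converge to a single periodic solution.
\end{remark}

\subsection{Gains outside the interval}
We first destabilize \eqref{lin}. The frequency test below is of circle-criterion type \cite{zam66}. We show that its failure produces a growing solution, through the familiar representation of a complex gain by a rotating real matrix.

\begin{proposition}\label{prop:amp}
If $\kp\notin[K_-,K_+]$, there are a matrix $C$ of full row rank and continuous periodic coefficients $\beta I\prec B(t)\prec LI$, $0\preceq\Gamma(t)\preceq I$, with $\Gamma$ diagonal, such that \eqref{lin} has a solution that is unbounded on $[0,\infty)$. If $\kp<K_0$, the same conclusion holds with $B(t)\equiv bI$ for some $b\in(\beta,L)$.
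\end{proposition}
\begin{proof}
\emph{Step 1: a frequency.} For $\theta=b+\im\gamma$ and $\omega\in\R$, let
\begin{equation}\label{R}
\begin{split}
R&:=\operatorname{Re}\big[(\im\omega+\theta)(\im\omega+a)(\ki-\im r\omega)\big]\\
&\phantom{:}=(rb+a\kp)\omega^2+a\kp\gamma\omega+\rho a^2b.
\end{split}
\end{equation}
We claim that $R<0$ for some $\omega$ and some $\theta$ with
\begin{equation}\label{disc}
\gamma^2<(L-b)(b-\beta),\qquad\text{that is,}\qquad|\theta-b_0|<\tfrac12(L-\beta).
\end{equation}
If $\kp<K_0$, then $r\beta+a\kp<0$. We take $\gamma=0$, $b$ slightly above $\beta$, and $\omega$ large.

In the other cases, we make the discriminant of \eqref{R} positive. This is possible under \eqref{disc} if some $b\in(\beta,L)$ satisfies
\[
\Delta(b):=4\rho b(rb+a\kp)-\kp^2(L-b)(b-\beta)<0.
\]
Expanding the squares shows that
\begin{align}
\Delta(b)&=\big((2\rho+\kp)b-\kp\sqrt{\beta L}\big)^2+b(\sqrt L-\sqrt\beta)^2\kp(K_+-\kp)\label{Dp}\\
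&=\big((2\rho+\kp)b+\kp\sqrt{\beta L}\big)^2+b(\sqrt L+\sqrt\beta)^2\kp(K_1-\kp).\label{Dm}
\end{align}
We take $b=|\kp|\sqrt{\beta L}/(2\rho+\kp)$. Since $\kp\ge K_0>-\rho$ and $\kp\neq0$, we have $0<b<L$.

If $\kp>K_+$, then \eqref{Dp} gives $\Delta(b)<0$. As $4\rho b(rb+a\kp)>0$, this also forces $b>\beta$. If $K_0\le\kp<K_-$, we are in the second case of \eqref{Kminus}, where
\[
\kp<K_1<-\frac{2\rho\sqrt\beta}{\sqrt L+\sqrt\beta}.
\]
This implies $b>\beta$, and \eqref{Dm} gives $\Delta(b)<0$. The claim follows. Necessarily $\omega\ne0$, and by changing the signs of $\omega$ and $\gamma$ we may assume $\omega>0$.

\emph{Step 2: a growing spiral.} Let $s=\alpha+\im\omega$. Because $R<0$, the number
\[
\chi:=-\frac{(s+\theta)(s+a)}{rs+\ki}
\]
has positive real part for small $\alpha>0$. Identify $\R^2$ with $\mathbb C$, and put $\xi^0=e^{st}$ and $y=\frac{rs+\ki}{s+a}\,\xi^0$. Then
\begin{equation}\label{spiral}
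\dot\xi^0=-\theta\xi^0-\chi y,\qquad \frac d{dt}(y-r\xi^0)=\ki\xi^0-ay.
\end{equation}
The real-linear map $B^0(t):\zeta\mapsto b_0\zeta+(\theta-b_0)e^{2\im\omega t}\bar\zeta$ is symmetric. Its eigenvalues $b_0\pm|\theta-b_0|$ lie in $(\beta,L)$, and $B^0\xi^0=\theta\xi^0$. If $\gamma=0$, we take $B^0=bI$ instead.

Next we represent $\chi y$ by means of constraints. Since $\operatorname{Re}\chi>0$, there are $\sigma>0$ and $N\ge3$ with $|2\chi/\sigma-1|<\cos(\pi/N)$. Let $E\in\R^{N,2}$ have rows $c_j=e^{\im\pi j/N}$. The point $(2\chi/\sigma-1)\,y/\bar y$ lies in the regular polygon with vertices $c_j^2$. Its barycentric coordinates in a fixed triangulation, multiplied by $\sigma$, form a continuous periodic diagonal matrix $\Gamma^0(t)\succeq0$. The projection of $y$ on $c_j$ is $\frac12(y+c_j^2\bar y)$, so
\[
E^\top\Gamma^0Ey=\frac\sigma2\Big(y+\big(\tfrac{2\chi}\sigma-1\big)y\Big)=\chi y.
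\]

\emph{Step 3: scaling.} For small $\varepsilon>0$, take
\[
E_\varepsilon=[E\ \ \varepsilon I_N],\qquad C=E_\varepsilon/\varepsilon,\qquad B=\diag(B^0,bI_N),\qquad\Gamma=\varepsilon^2\Gamma^0.
\]
Then $CC^\top\succeq I$ and $\Gamma\preceq I$. With $\hat\nu=\varepsilon\nu$ and $\hat v=\hat\nu+rE_\varepsilon\xi$, system \eqref{lin} becomes
\[
\dot\xi=-B\xi-E_\varepsilon^\top\Gamma^0\hat v,\qquad
\dot{\hat\nu}=\ki E_\varepsilon\xi-a(I-\varepsilon^2\Gamma^0)\hat v.
\]
This system has period $2\pi/\omega$ and depends continuously on $\varepsilon\ge0$. By \eqref{spiral}, for $\varepsilon=0$ it has the solution $\xi=(\xi^0,0)$, $\hat\nu=E(y-r\xi^0)$. Its monodromy matrix therefore has the eigenvalue $e^{2\pi\alpha/\omega}>1$. The spectral radius remains above $1$ for small $\varepsilon>0$.
\end{proof}

We now show that a single cost and periodic data can reproduce any finite sequence of modes. Let $\Gamma$ be diagonal with entries $0$ or $1$, and let $\varphi$ be smooth, with
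\[
\varphi(0)=0,\qquad\nabla\varphi(0)=0,\qquad\sup|\nabla^2\varphi-b_0I|<\tfrac12(L-\beta).
\]
A \emph{stage} is the flow map, over a fixed time, of \eqref{lin} with $B\xi$ replaced by $\nabla\varphi(\xi)$. In particular, $e^{tG}$ is a stage for each mode $G$ and each $t\ge0$.

\begin{proposition}\label{prop:real}
Fix $C$, a finite composition $\Psi$ of stages, and a compact set $Q$. There are a smooth $f\in\F$, Lipschitz $T$-periodic data, and a $T$-periodic solution $\bar z$ of PI such that the period map $\Phi:\delta(0)\mapsto\delta(T)$ of differences from $\bar z$ is as close as desired to $\Psi$, uniformly on $Q$. If all the stages have the same quadratic $\varphi$, one can take $f=\varphi$.
\end{proposition}
\begin{proof}
Let $\varphi_k,\Gamma_k,t_k$ describe the $k$-th stage. Choose $\ell$ strictly larger than the maxima of $|\xi|$ and $|v|$ along the concatenated trajectories that start in $Q$.

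Set $\hat\varphi_k=\varphi_k-\frac{b_0}2|\xi|^2$. Let $\eta_0:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and put $\eta(\xi)=\eta_0(\varepsilon\log(|\xi|/\ell))$, with $\eta(0)=1$. Then
\[
|\nabla\eta|=O(\varepsilon/|\xi|),\quad|\nabla^2\eta|=O(\varepsilon/|\xi|^2),\quad|\nabla\hat\varphi_k|=O(|\xi|),\quad|\hat\varphi_k|=O(|\xi|^2).
\]
Hence $|\nabla^2(\eta\hat\varphi_k)|<\frac12(L-\beta)$ for small $\varepsilon$. We define
\[
f(x)=\tfrac{b_0}2|x|^2+\sum_k(\eta\hat\varphi_k)(x-x^k),
\]
with the points $x^k$ so far apart that the terms of the sum have disjoint supports. Then $f\in\F$. Let $v^k$ have entries $\ell$ where $\Gamma_k$ has a $1$, and $-\ell$ elsewhere. For $|\xi|,|v|\le\ell$,
\begin{equation}\label{local}
\nabla f(x^k+\xi)-\nabla f(x^k)=\nabla\varphi_k(\xi),\qquad[v^k+v]_+-[v^k]_+=\Gamma_kv.
\end{equation}
In the case of a common quadratic $\varphi$, \eqref{local} holds with $f=\varphi$.

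Choose a smooth periodic curve $(\bar x,\bar v)$ that rests at $(x^k,v^k)$ for a time $t_k$ and then moves to the next point in a time $\tau$. Let $\bar\lambda$ be the periodic solution of $\dot{\bar\lambda}=a([\bar v]_+-\bar\lambda)+\kp C\dot{\bar x}$. Then $\bar z=(\bar x,\bar\lambda)$ solves \eqref{PI} with the data
\[
w=-\dot{\bar x}-\nabla f(\bar x)-C^\top[\bar v]_+,\qquad d=C\bar x+(\bar\lambda-\bar v)/\rho.
\]
During the $k$-th rest, \eqref{local} shows that $\delta$ follows the $k$-th stage as long as $|\xi|,|v|\le\ell$. During a move, $\delta$ obeys \eqref{lin}, whose coefficients are bounded independently of $\tau$, so it changes by $O(\tau)$. By continuous dependence, the bounds $|\xi|,|v|\le\ell$ hold for small $\tau$, and $\Phi\to\Psi$ uniformly on $Q$ as $\tau\to0$.
\end{proof}

\begin{theorem}[Chaos]\label{theo:chaos}
\leavevmode
\begin{itemize}
\item[(a)] If $\kp\notin[K_-,K_+]$, there are a smooth $f\in\F$, a matrix $C$ of full row rank, and Lipschitz periodic data for which PI is chaotic.
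\item[(b)] If $\kp<K_0$, there are a quadratic $f\in\F$ and a matrix $C$ of full row rank for which PI is not contracting.
\end{itemize}
Consequently, both conditions in Theorem \ref{theo:contr} are necessary and sufficient for contraction on the respective classes of problems.
\end{theorem}
\begin{proof}
Let $C_0$ be the matrix given by Proposition \ref{prop:amp}. We add two variables and two weak constraints by taking $C=\diag(\varepsilon,\varepsilon,C_0)$, with $\varepsilon>0$ small. Their multipliers will serve as slowly decaying memories.

Let $\U$ be the set of finite products of matrices $e^{tG}$, with $t\ge0$ and $G$ a mode. Each $\Gamma(t)$ is a convex combination of diagonal $0$--$1$ matrices. By piecewise constant approximation and the Lie product formula, the transition matrices of Proposition \ref{prop:amp}, extended block-diagonally, lie in the closure of $\U$. Thus $\U$ is unbounded.

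If $\kp<K_0$, the modes with $B=bI$ already generate an unbounded set. By Proposition \ref{prop:real}, the ratio $|\delta(T)|/|\delta(0)|$ can then be made arbitrarily large with $f=\frac b2|x|^2$. This proves (b). We prove (a) in four steps.

\emph{Step 1: $\U$ is irreducible.} A subspace $W\ne\{0\}$ that is invariant under $\U$ is invariant under all modes. A mode with $\Gamma=I$ acts as
\[
(\xi,\nu)\mapsto\big(-(B+rC^\top C)\xi-C^\top\nu,\ \ki C\xi\big).
\]
Since $C^\top$ is injective, $W$ contains a vector with $\xi\ne0$. Differences of modes give the maps $(\xi,\nu)\mapsto(S\xi,0)$ for all small symmetric $S$, so $W\supseteq\R^n\times\{0\}$. Since $C$ is onto, the displayed mode then shows that $W$ is the whole space.

It follows that, for any nonzero vectors $\phi,\psi$, there are $c>0$ and $U_k\in\U$ with
\begin{equation}\label{align}
|U_k|\to\infty,\qquad|\phi^\top U_k\psi|\ge c|U_k|.
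\end{equation}
Indeed, irreducibility provides finite families $U'_l,U''_j\in\U$ such that the rows $\phi^\top U'_l$ and the columns $U''_j\psi$ form bases. Then $\max_{l,j}|\phi^\top U'_lUU''_j\psi|$ is a norm of $U$. We let $U$ tend to infinity in $\U$ and take the maximizing products $U'_lUU''_j$.

\emph{Step 2: a rank-one amplifier.} For $j=1,2$, let $G_j$ be the mode with $B=b_0I$ in which only the $j$-th constraint is active. It has a decoupled block
\[
\begin{pmatrix}-b_0-r\varepsilon^2&-\varepsilon\\ \ki\varepsilon&0\end{pmatrix}
\]
in the coordinates $(\xi_j,\nu_j)$, and its other eigenvalues are $-b_0$ and $-a$. For small $\varepsilon$, the block has a simple eigenvalue $-\mu_0<0$ that is close to zero and lies to the right of all the others. Thus
\[
e^{\mu_0t}e^{tG_j}\to\psi_j\phi_j^\top\qquad(t\to\infty),
\]
where the eigenvectors $\psi_j,\phi_j$ are supported on $(\xi_j,\nu_j)$. Both of their entries are nonzero, because the off-diagonal entries of the block are nonzero. We scale them so that the $\xi_1$-entry of $\psi_1$ and the $\xi_2$-entry of $\phi_2$ equal $1$.

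Given $\Lambda>0$, apply \eqref{align} to $\phi_1,\psi_2$, and define $t_k\to\infty$ by $e^{-2\mu_0t_k}|\phi_1^\top U_k\psi_2|=\Lambda$. The matrices $e^{-2\mu_0t_k}U_k$ are bounded. Therefore, along a subsequence and for one choice of sign,
\begin{equation}\label{rank1}
\U\ni e^{t_kG_1}U_ke^{t_kG_2}\longrightarrow\pm\Lambda\psi_1\phi_2^\top.
\end{equation}

\emph{Step 3: a fold.} Let $S_t$ be the stage of duration $t$ with $\Gamma=0$ and
\[
\varphi(\xi)=\tfrac{b_0}2|\xi|^2+\tfrac{L-\beta}4\sin\xi_1\sin\xi_2.
\]
At the point $\sigma\psi_1$, its vector field has $\dot\xi_2=-\frac{L-\beta}4\sin\sigma$ and $\dot\nu_2=0$. Hence, for bounded $\sigma$,
\[
\phi_2^\top S_t(\sigma\psi_1)=-t\,\tfrac{L-\beta}4\sin\sigma+O(t^2).
\]
Fix $t>0$ so small that this function has opposite signs at the endpoints of $I_1=[-1,1]$, and likewise at those of $I_2=[2,4]$.

Write $\delta=\xi_1\psi_1+\delta^\circ$, where $\delta^\circ$ lies in the hyperplane $\xi_1=0$, and consider the boxes
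\[
Q_j=\{\xi_1\in I_j,\ \|\delta^\circ\|_\infty\le\epsilon_0\},\qquad j=1,2.
\]
For $\epsilon_0$ small and $\Lambda$ large, either map $\Phi=\pm\Lambda\psi_1\phi_2^\top S_t$ has the following properties for $j=1,2$:
\begin{itemize}
\item[(P1)] the $\xi_1$-entry of $\Phi$ is greater than $4$ on one of the two faces of $Q_j$ where $\xi_1\in\partial I_j$, and less than $-4$ on the other;
\item[(P2)] $\|\Phi(\delta)^\circ\|_\infty<\epsilon_0$ on $Q_j$.
\end{itemize}
These properties persist under small uniform perturbations. By \eqref{rank1}, they hold for a finite composition of stages. By Proposition \ref{prop:real}, they hold for the period map $\Phi$ of PI with a suitable cost and suitable periodic data.

\emph{Step 4: itineraries.} We use the standard covering argument; cf.\ \cite{zgl04}. Let $(j_k)$ have period $N$, and take indices modulo $N$. On the box $Q_{j_1}\times\dots\times Q_{j_N}$, consider the equations
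\[
\xi_1(\Phi(\delta_k))-\xi_1(\delta_{k+1})=0,\qquad\delta_k^\circ-\Phi(\delta_{k-1})^\circ=0.
\]
Pair the first equation with the coordinate $\xi_1(\delta_k)$, and the entries of the second with those of $\delta_k^\circ$. By (P1) and (P2), each left-hand side has opposite signs on the two faces associated with its coordinate. The Poincar\'e--Miranda theorem states that continuous functions on a box with this property have a common zero. This zero is an $N$-periodic orbit of $\Phi$ with $\delta_k\in Q_{j_k}$.

An arbitrary sequence is a pointwise limit of periodic ones, so compactness gives an orbit for it as well. The corresponding solution is bounded by \eqref{lin}. Finally, the sets $\mathcal X_j=\bar x(0)+\{\xi:(\xi,\nu)\in Q_j\}$ are compact and disjoint, as Definition \ref{def:chaos} requires.
\end{proof}

\begin{remark}
The eigenvalues of the modes do not reveal these thresholds. Let $C_A$ consist of the active rows of a mode. Then
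\[
\dot\xi=-(B+rC_A^\top C_A)\xi-C_A^\top\nu_A,\qquad\dot\nu_A=\ki C_A\xi,
\]
and the remaining eigenvalues equal $-a$. LaSalle's principle, applied to $\ki|\xi|^2+|\nu_A|^2$, shows that every mode is Hurwitz for all $\kp\ge-\rho$.
\end{remark}

\begin{remark}
As $L\to\infty$, we have $K_\pm\sim\pm4\rho\sqrt{\beta/L}$. Hence PDGD is the only member of the family \eqref{PI} that is contracting regardless of the condition number.
\end{remark}

\begin{remark}
The thresholds are exact over the class of problems. The construction uses constraint matrices of large norm and rapidly varying data, and a particular $C$ may allow more gains. Theorem \ref{theo:chaos} does not assert that convergence fails for constant data.
\end{remark}

\subsection{The PI law without approximation}
In \cite{cer24}, system \eqref{PI} arises as a continuous approximation of the law
\begin{equation}\label{PINO}
\dot\lambda=\ki e+\kp\dot e,\qquad e:=\max\{h,-\lambda/\rho\},
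\end{equation}
with the same equation for $x$. That law is set aside there because $\dot e$ is discontinuous and solutions might not be unique. The next result shows that, for $\kp>-\rho$, the chaos is caused by the approximation. Its equality-constrained counterpart is the known equivalence between proportional action and augmentation \cite{ram25,cen26}.

\begin{proposition}
Let $\kp>-\rho$ and let $d$ be locally Lipschitz. The algorithm with the law \eqref{PINO} has a unique locally absolutely continuous solution from each initial condition. There are $c,\mu>0$, independent of the data, such that any two solutions satisfy $|z(t)-z'(t)|\le ce^{-\mu t}|z(0)-z'(0)|$ for $t\ge0$.
\end{proposition}
\begin{proof}
The relation $e=\max\{h,-\lambda/\rho\}$ says that $e-h$ and $\lambda+\rho e$ are nonnegative and complementary. Put $\hat\lambda=\lambda-\kp e$, so that $\lambda+\rho e=\hat\lambda+re$. Since $r>0$, the relation is equivalent to $e=\max\{h,-\hat\lambda/r\}$. Thus $(x,\lambda)\mapsto(x,\hat\lambda)$ is a bi-Lipschitz bijection, uniformly in $d$, and
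\[
[\lambda+\rho h]_+=[\hat\lambda+rh]_+,\qquad\dot{\hat\lambda}=\frac\ki r\big([\hat\lambda+rh]_+-\hat\lambda\big).
\]
This is \eqref{PI} with penalty $r$ and zero proportional gain. Theorem \ref{theo:contr} applies.
\end{proof}

\section{Numerical examples}\label{sec:NR}
The values in this section come from the formulas above and require no simulation.

\subsection{Example 1: Condition number 100}
Let $\beta=\rho=\ki=1$ and $L=100$. Then
\[
[K_-,K_+]=\big[-\tfrac{36}{121},\tfrac{44}{81}\big]\approx[-0.30,\,0.54],
\]
whereas \cite[Theorem 2]{cer24} requires $0<\kp<2\cdot10^{-4}$.

For $\kp=1/4$, we can take $X^2=44$ and $Y^2=36$. Formula \eqref{mu} then gives $\mu>1/6$ for every $C$ with $CC^\top\succeq36I$. For $\kp=1$, the values $\theta=\frac{10}3-15\,\im$ and $\omega=1$ satisfy \eqref{disc} and give $R=-4$. Thus the tuning $\rho=\ki=\kp=1$ admits chaos.

\subsection{Example 2: Quadratic programming}
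The quadratic programs simulated in \cite{cer24} have Hessians bounded below by $I$ and use $\ki=1$, $\kp=-0.7$. The theorem in that paper does not cover this gain. Theorem \ref{theo:contr}(b) does so whenever $\rho^2/(1+\rho)\ge0.7$, in particular for $\rho\ge1.26$.

Contraction can fail with a single variable and a single constraint. Take $f=\frac b2x^2$, $C=1$, $\rho=5$, $\ki=1$ and $\kp=-3$, and consider first the limit $b=0$. A long inactive phase maps $(\xi,\nu)$ to $(\xi,3\xi)$. From $(1,3)$, an active phase gives $\xi(t)=(1-4t)e^{-t}$. One time unit of activity followed by a long inactive phase therefore has an eigenvalue close to $-3/e<-1$. This persists for small $b>0$, and Proposition \ref{prop:real} shows that PI is not contracting, although both modes are Hurwitz.

\section{Conclusion}\label{sec:CON}
We have characterized the gains for which the PI algorithm of \cite{cer24} forgets its initial condition on all smooth, strongly convex problems with given curvature bounds and full-rank affine inequalities. The algorithm is contracting for $K_-\le\kp\le K_+$, and it can be chaotic for every other gain. For quadratic costs, the exact condition for contraction is $\kp\ge K_0$. The unapproximated law \eqref{PINO} forgets its initial condition for all $\kp>-\rho$. The exact range under a prescribed bound on $|C|$, or on the speed of the data, remains open.

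\end{document}
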